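# Enumerating the Semantics of Abstract Dialectical Frameworks in Polynomial Space: Optimal Black-Box Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Among the five main semantics of abstract dialectical frameworks (ADFs), the preferred semantics is regarded as the hardest, since it alone reaches the third level of the polynomial hierarchy. We show that exact running times give a different ranking. All preferred interpretations of an ADF with $n$ statements can be enumerated deterministically in time $O^*(2^n)$ and polynomial space, although there are $3^n$ candidates. Equivalently, this holds for the minimal trap spaces of a Boolean network.

We then prove unconditional lower bounds for algorithms that use subexponential space and treat acceptance conditions as black boxes. They need $3^{n-o(n)}$ evaluations to enumerate the stable models, and $4^{n-o(n)}$ to enumerate the admissible or complete interpretations. This determines the optimal exponent for all five semantics in that setting.

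For acceptance conditions given as formulas, skeptical preferred reasoning has a deterministic $O^*(c^n)$ algorithm for some $c<2$ if and only if formula satisfiability has one. If the number of parents of each statement is bounded, we obtain such an algorithm unconditionally.

## 1 Introduction

Abstract dialectical frameworks (Brewka and Woltran 2010; Brewka et al. 2013) extend the argumentation frameworks of Dung (1995) by letting each statement depend on the others in an arbitrary Boolean way. GRAPPA (Brewka and Woltran 2014) offers the same freedom for labelled graphs. ADFs also coincide with the Boolean networks of systems biology (Heyninck et al. 2024), where preferred interpretations are studied as *minimal trap spaces* (Klarner et al. 2015).

This generality raises the complexity of most reasoning tasks by one level of the polynomial hierarchy. Skeptical reasoning under the preferred semantics is even $\Pi^P_3$-complete (Strass and Wallner 2015). Brewka et al. (2020) showed that one call to an answer set solver nevertheless suffices. Their encodings guess a three-valued interpretation and use long rules to range over its two-valued completions. For the preferred semantics, they also range over all more informative interpretations. The programs are small, but the exponential work is passed on to the grounder and the solver.

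How much of this work is necessary? For $n$ statements, the nested search for preferred interpretations ranges over $6^n$ combinations. Tabulating the characteristic operator reduces the time to $O^*(3^n)$, at the price of as much memory. We know of no better earlier bound for general ADFs.

In this paper, we answer the question for enumeration algorithms that have little memory and access the acceptance conditions only by evaluating them. We call the latter *black-box* algorithms.

**Theorem 1.** *Let $b_{adm}=b_{com}=4$, $b_{stb}=3$ and $b_{prf}=b_{grd}=2$. For each of these five semantics $\sigma$ the following holds.*

1. *A deterministic black-box algorithm enumerates the $\sigma$ interpretations of any ADF with $n$ statements, without repetition, in time $O^*(b_\sigma^n)$ and polynomial space.*
2. *Every black-box algorithm that enumerates them in space $2^{o(n)}$ needs $b_\sigma^{\,n-o(n)}$ evaluations in the worst case, even if it is randomized with bounded error.*

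Thus all preferred interpretations together cost no more than the single grounded one, up to a polynomial factor. In this model they are exponentially cheaper to list than the stable models, which form a subset of them. The upper bound for the preferred semantics and the lower bounds with bases 3 and 4 are the new parts of the theorem.

An algorithm that inspects the acceptance formulas might do better than $2^n$. We show that this is possible for the third-level problem exactly if it is possible for satisfiability. Say that a problem *beats $2^n$* if it has a deterministic $O^*(2^{(1-\varepsilon)n})$ algorithm for some $\varepsilon>0$, where $n$ counts statements or variables.

**Theorem 2.** *Let acceptance conditions be given as propositional formulas. Either all or none of the following problems beat $2^n$: satisfiability of propositional formulas, grounded acceptance, credulous admissible acceptance, and skeptical preferred acceptance.*

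**Theorem 3.** *For every fixed $p$, credulous admissible and skeptical preferred acceptance beat $2^n$ on ADFs with at most $p$ parents per statement.*

The closest earlier work is that of Moon et al. (2022), who classify trap space problems within the polynomial hierarchy for several input representations. Exact exponential algorithms have been studied for Dung frameworks (Gaspers and Li 2019), for backdoors in frameworks with collective attacks (Dvořák et al. 2022), for logic programs (Lonc and Truszczyński 2006), and for abduction (Lagerkvist et al. 2025). In the two argumentation settings, admissibility can be tested in polynomial time. For ADFs a single test may take $2^n$ evaluations, which is already our whole budget. We credit the techniques we borrow where they are used.

## 2 Background

**ADFs.** An ADF is a pair $D=(S,\{\varphi_s\}_{s\in S})$, where $S$ is a set of $n$ statements and each $\varphi_s$ is a propositional formula over $S$. The statements occurring in $\varphi_s$ are the *parents* of $s$.

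An *interpretation* is a map $v:S\to\{1,0,\mathbf u\}$. We write $U(v)$ for the set of statements mapped to $\mathbf u$, call the others *decided*, and put $\dim v=|U(v)|$. We write $v\le_i v'$ if $v'$ agrees with $v$ on the statements decided by $v$. The two-valued $w\ge_i v$ are the *completions* of $v$. They form a subcube $[v]_2$ of $\{0,1\}^S$ of dimension $\dim v$.

For two-valued $w$, put $F_D(w)(s)=w(\varphi_s)$. Every map from $\{0,1\}^S$ to itself is $F_D$ for some ADF $D$. The *characteristic operator* is given by

$$
\Gamma_D(v)(s)=\begin{cases} b & \text{if } b\in\{0,1\} \text{ and } F_D(w)(s)=b \text{ for all } w\in[v]_2,\\ \mathbf u&\text{otherwise.}\end{cases}
$$

An interpretation $v$ is *admissible* if $v\le_i\Gamma_D(v)$, *complete* if $v=\Gamma_D(v)$, and *preferred* if it is $\le_i$-maximal among the admissible ones. The *grounded* interpretation is the least complete one. It is found by applying $\Gamma_D$ at most $n+1$ times, starting from the all-$\mathbf u$ interpretation.

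We often identify a two-valued interpretation with the set of statements it makes true. A set $M$ is a *model* if $F_D(M)=M$. Its *reduct* $D^M$ keeps the statements in $M$ and replaces all others by $\bot$. Thus the conditions of $D^M$ are those of $D$, evaluated on subsets of $M$. A model $M$ is *stable* if the grounded interpretation of $D^M$ makes all of $M$ true.

For $\sigma\in\{adm,com,prf,grd,stb\}$, we denote the respective set of interpretations by $\sigma(D)$. A statement is *credulously* (*skeptically*) accepted if it is true in some (every) member of $\sigma(D)$.

**Example 1.** Let $\varphi_a=\neg a$, $\varphi_b=b\vee(a\wedge c)$ and $\varphi_c=b$. Listing values in the order $a,b,c$, the admissible interpretations are $\mathbf{uuu}$, $\mathbf u1\mathbf u$, $\mathbf u11$ and $\mathbf u00$. The first is grounded and the last two are preferred. There is no model. ◇

**GRAPPA.** A GRAPPA instance $G$ is a directed graph on $S$ with labelled edges and an *acceptance pattern* for each statement. A pattern is a Boolean combination of linear constraints on terms such as $\#(l)$, the number of incoming edges with label $l$ whose source is true. Evaluating the patterns takes polynomial time and defines a map $F_G$ on $\{0,1\}^S$. The admissible, complete and preferred semantics are obtained from $F_G$ exactly as above.

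**Black-box algorithms.** A black-box algorithm receives $n$ and may *query* the value $F_D(w)$ for any two-valued $w$. It prints interpretations on a write-only stream. The notation $O^*$ hides factors polynomial in $n$, or in the input size when formulas are given. For lower bounds we use the following liberal definition.

**Definition 1.** For a given $n$, a *deterministic algorithm with space $\mu\ge1$* has at most $2^\mu$ states, one of which is initial. Each non-halting state names a query. The answer determines what is printed and which state comes next. A *randomized* algorithm is a probability distribution over deterministic ones. It *enumerates $\sigma$ with $q$ queries* if, on every ADF $D$ with $n$ statements, it makes at most $q$ queries and the set of printed interpretations is $\sigma(D)$ with probability at least $2/3$.

This covers every machine whose memory contents fit into $\mu$ bits. Computation between queries is free, and the output may come in any order and with repetitions.

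**Complexity.** Table 1 places our bounds next to the classification of Strass and Wallner (2015).

| | $adm$ | $com$ | $prf$ | $grd$ | $stb$ |
|---|---|---|---|---|---|
| credulous acceptance | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ | coNP | $\Sigma_2^P$ |
| skeptical acceptance | trivial | coNP | $\Pi_3^P$ | coNP | $\Pi_2^P$ |
| enumeration, polynomial space | $4$ | $4$ | $2$ | $2$ | $3$ |
| enumeration, unrestricted space | $3$ | $3$ | $2$ | $2$ | in $[2,1+\sqrt2]$ |

*Table 1. The last two rows give the optimal base of the running time of black-box algorithms.*

## 3 ADF algorithms

### 3.1 Algorithms for the admissible, complete, grounded and stable semantics

For these four semantics we follow the definitions. Computing $\Gamma_D(v)$ takes $2^{\dim v}$ queries and polynomial space.

**Proposition 1.** *In polynomial space, $adm(D)$ and $com(D)$ can be enumerated in time $O^*(4^n)$, $stb(D)$ in time $O^*(3^n)$, and $grd(D)$ in time $O^*(2^n)$.*

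*Proof.* Computing $\Gamma_D(v)$ for every $v$ takes $\sum_d\binom nd2^{n-d}2^d=4^n$ queries. The grounded interpretation takes at most $(n+1)2^n$. Computing it for the reduct of every model takes at most $(n+1)\sum_{M\subseteq S}2^{|M|}=(n+1)3^n$. □

More memory improves three of these bounds. For the stable semantics we use a folklore method for counting points in subcubes.

**Proposition 2.** *In exponential space, $adm(D)$ and $com(D)$ can be enumerated in time $O^*(3^n)$, and $stb(D)$ in time $O^*((1+\sqrt2)^n)$.*

*Proof.* Let $v_0,v_1$ arise from $v$ by setting one undecided statement to $0$ and to $1$. Then $\Gamma_D(v)$ keeps the values on which $\Gamma_D(v_0)$ and $\Gamma_D(v_1)$ agree, and is $\mathbf u$ elsewhere. So $\Gamma_D$ can be tabulated in time $O^*(3^n)$.

For the stable semantics, let $g_s(Y)$ count the subsets of $Y$ that falsify $\varphi_s$. Summing along one coordinate at a time yields all these numbers in time $O^*(2^n)$.

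Let $M$ be a model. The all-true interpretation is complete in $D^M$, so the grounded iteration never sets a statement to $0$. Each step therefore only asks, for some $X\subseteq M$, whether a set $Y$ with $X\subseteq Y\subseteq M$ falsifies $\varphi_s$. We can either inspect these $2^{|M|-|X|}$ sets, or count the falsifying ones as $\sum_{Z\subseteq X}(-1)^{|Z|}g_s(M\setminus Z)$. The cheaper method has at most $2^{|M|/2}$ terms, and $\sum_M2^{|M|/2}=(1+\sqrt2)^n$. □

The base 3 is optimal, since all $3^n$ interpretations are complete when $F_D$ is the identity.

### 3.2 Hitting set algorithm for the preferred semantics

A preferred interpretation of dimension $d$ takes about $2^d$ queries to verify. On the other hand, it can be recovered from any of its $2^d$ completions, so about $2^{n-d}$ well-chosen starting points suffice to find it. The product of these costs is $2^n$ for every $d$. We use this balance twice, first to find candidates and then to test their maximality.

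For the recovery we truncate the known computation of the smallest trap space containing a point (Paulevé et al. 2020; Moon et al. 2022). Its counterpart for Dung frameworks is the down-admissible labelling of Caminada and Pigozzi (2011). For two-valued $w$, the procedure $\mathrm{Close}(w,d)$ starts with $v=w$ and repeats the following steps.

1. If $\dim v>d$, fail.
2. Query all completions of $v$. Let $R$ be the set of decided statements $s$ with $\Gamma_D(v)(s)\ne v(s)$.
3. If $R=\emptyset$, return $v$. Otherwise set the statements in $R$ to $\mathbf u$.

**Lemma 1.** *Among the admissible interpretations $v\le_i w$ there is a greatest one, $cl(w)$. The call $\mathrm{Close}(w,d)$ returns $cl(w)$ if $\dim cl(w)\le d$, and fails otherwise. It makes fewer than $2^{d+1}$ queries.*

*Proof.* Without step 1, the procedure returns an admissible interpretation below $w$. Let $v'\le_i w$ be admissible. We show that $v'\le_i v$ holds throughout. Suppose it holds at the start of a round, so that $[v]_2\subseteq[v']_2$. For each $s$ decided by $v'$ we then have $\Gamma_D(v)(s)=v'(s)=v(s)$, and hence $s\notin R$. So it still holds after the round, and the result is greatest.

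The dimension of $v$ increases strictly from round to round. Hence step 1 causes failure exactly if $\dim cl(w)>d$, and there are at most $1+2+\dots+2^d$ queries. □

The starting points must meet every subcube of a given dimension. Sets with this property are known as universal sets (Naor et al. 1995). We need them within a polynomial factor of the optimal size, and with a description of polynomial length. We obtain them from random parity constraints, as in Valiant and Vazirani (1986), derandomized by conditional expectations. Call a matrix with $d$ rows *invertible on* a set $I$ of $d$ columns if the corresponding square submatrix is invertible.

**Lemma 2.** *Let $0\le d\le m$. In time $O^*(2^m)$ and polynomial space, one can compute at most $3m+1$ matrices in $\mathbb F_2^{d\times m}$, each of rank $d$, such that on every set of $d$ columns at least one of them is invertible.*

*Proof.* For $d=0$ take the matrix without rows. Otherwise we choose the matrices one after another. Let $\mathcal I\neq\emptyset$ consist of the $d$-sets on which no earlier matrix is invertible.

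We build the next matrix row by row. After $i$ rows, call $I\in\mathcal I$ *alive* if these rows are linearly independent when restricted to $I$. For $i<d$, a uniformly random next row keeps an alive set alive with probability $1-2^{i-d}$. Fix the entries of this row one by one, never decreasing the conditional expectation of the number of sets that stay alive.

For a single alive $I$, the conditional probability is the fraction of vectors in $\mathbb F_2^I$ with some prescribed entries that lie outside a given subspace. Gaussian elimination computes it in polynomial time. We sum these probabilities by running through all $d$-sets, recomputing for each whether it is in $\mathcal I$ and alive. This takes time $O^*(2^m)$ and polynomial space.

The finished matrix is invertible on at least a fraction $\prod_{j\ge1}(1-2^{-j})>1/4$ of $\mathcal I$. In particular, it has rank $d$. Since $2^m(3/4)^{3m+1}<1$, at most $3m+1$ matrices are needed. □

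Let $H(m,d)$ be the concatenation of the kernels of these matrices. This list has at most $(3m+1)2^{m-d}$ entries and can be traversed in polynomial space, with polynomial time per entry. If $A$ is invertible on $I$, then every subcube with free coordinates $I$ contains exactly one point of $\ker A$. Hence $H(m,d)$ meets every subcube of dimension $d$.

For an interpretation $v$ of dimension $d$ and for $e\le d$, let $H(v,e)$ be the list of completions of $v$ obtained by writing the entries of $H(d,e)$ into the positions $U(v)$.

Our algorithm first computes the matrices for all $d\le m\le n$. For each $d=0,\dots,n$, each matrix $A$ chosen for $(n,d)$, and each $w\in\ker A$, it then does the following.

- **Guess.** Call $\mathrm{Close}(w,d)$. Proceed only if it returns some $v$ with $\dim v=d$, and $A$ is the first matrix that is invertible on $U(v)$.
- **Check.** Call $\mathrm{Close}(w',e)$ for all $e<d$ and $w'\in H(v,e)$. Print $v$ if all these calls fail.

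**Proposition 3.** *The algorithm prints each member of $prf(D)$ exactly once and prints nothing else. It uses $O(n^42^n)$ queries, time $O^*(2^n)$, and polynomial space.*

*Proof.* Every $v$ that reaches the check is admissible by Lemma 1. We first show that it passes exactly if it is preferred.

Suppose a call $\mathrm{Close}(w',e)$ succeeds. Since $v\le_i w'$, we have $v\le_i cl(w')$. Moreover $\dim cl(w')\le e<d$, so $v$ is not preferred. Conversely, let $v'>_i v$ be admissible, and put $e=\dim v'<d$. Some $w'\in H(v,e)$ lies in $[v']_2$. Then $v'\le_i cl(w')$, so $\dim cl(w')\le e$ and this call succeeds.

Now let $v$ be preferred, of dimension $d$. Every $w\in[v]_2$ satisfies $v\le_i cl(w)$, and thus $cl(w)=v$. The guess accepts $v$ only for one matrix $A$, and exactly one point of $\ker A$ lies in $[v]_2$. So $v$ is printed exactly once.

For fixed $d$ there are at most $(3n+1)2^{n-d}$ guesses. Together with its check, each takes at most

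$$
2^{d+1}+\sum_{e<d}(3n+1)\,2^{d-e}\,2^{e+1}=O(n^22^d)
$$

queries. Summing over $d$ gives $O(n^42^n)$. The work per query is polynomial. Besides the matrices, only a few interpretations and counters are stored. □

**Example 2.** Take the ADF of Example 1 and $d=1$. The single matrix $(1\;1\;1)$ suffices, with kernel $\{000,011,101,110\}$. The first two points yield $\mathbf u00$ and $\mathbf u11$, while the calls on the other two fail after one query. Both candidates pass the check, since none of their completions is a model. ◇

Propositions 1 and 3 prove the first part of Theorem 1. Credulous acceptance is the same for $adm$, $com$ and $prf$, and skeptical complete acceptance is grounded acceptance. So all acceptance problems in the first four columns of Table 1 can be solved in time $O^*(2^n)$ and polynomial space.

## 4 ADF lower bounds

Distinct preferred interpretations have disjoint sets of completions. Under the admissible, complete and stable semantics, the same evaluation can instead be relevant to exponentially many outputs. We show that an algorithm with little memory has to keep repeating such evaluations.

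### 4.1 Almost disjoint tests

We follow Borodin and Cook (1982) in cutting a computation into segments and bounding the output of each. Similar uses of this method for Boolean matrix products are due to Abrahamson (1990) and Klauck et al. (2007). In the next lemma, algorithms are as in Definition 1, except that a query asks whether a point belongs to an unknown set $B$.

For the rest of this section, let $k$ be the least power of two with $k\ge2\mu+6$, and define $t$ by $2^t=2k$. Note that $2^t=O(\mu)$.

**Lemma 3.** *Let $\mathcal C$ be a family of at least $16k$ subsets of a finite set $W$. Suppose that each member has size $L\ge2$, and that any two share at most $L/(2k)$ points. Suppose that a randomized algorithm with space $\mu$ and $q$ queries prints, for every $B\subseteq W$ and with probability at least $2/3$, exactly the members of $\mathcal C$ that are disjoint from $B$. Then $q\ge L|\mathcal C|/64$.*

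*Proof.* Put each point into $B$ independently with probability $1/L$. Call a member of $\mathcal C$ *free* if it is disjoint from $B$. Each member is free with probability $(1-1/L)^L\ge1/4$. The fraction of free members is at most 1, so it is at least $1/8$ with probability at least $1/7$. By averaging, we can fix a deterministic algorithm such that the event

$$
\text{the output is correct and at least } |\mathcal C|/8 \text{ members are free} \tag{1}
$$

has probability at least $2/21$ over $B$.

Let $\ell=kL/4$, which is an integer. Consider the run that starts in a given state and stops after $\ell$ queries, or earlier if it halts. Call the state *productive* for $B$ if this run prints at least $k$ distinct members of $\mathcal C$, and the first $k$ of them are all free.

Fix a state and condition on the answers in this run. They determine the queried points and the printed members, while the unqueried points keep their independent distribution. Any $k$ distinct members cover at least

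$$
kL-\binom k2\frac{L}{2k}\ \ge\ \frac{3kL}4
$$

points, of which at least $kL/2$ are unqueried. So the state is productive with probability at most $(1-1/L)^{kL/2}\le e^{-k/2}$. The probability that some state is productive is therefore at most $2^\mu e^{-\mu-3}<2/21$.

Hence there is a $B$ that satisfies (1) and has no productive state. Cut the computation on this $B$ into at most $\lceil q/\ell\rceil$ segments of $\ell$ queries, the last one possibly shorter. Every printed member is free, so each segment prints fewer than $k$ distinct members. It follows that

$$
|\mathcal C|/8\ \le\ k(q/\ell+1)\ =\ 4q/L+k .
$$

Since $k\le|\mathcal C|/16$, the claim follows. □

Our families will consist of subcubes. Call two subcubes of dimension $d$ *close* if they share more than $2^{d-t}$ points. Subcubes that are not close satisfy the intersection bound of Lemma 3 with $L=2^d$.

**Lemma 4.** *If $4t\le n$, then each $d$-dimensional subcube of $\{0,1\}^n$ is close to at most $(2n/t)^{2t}$ subcubes, itself included.*

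*Proof.* Let the given subcube have free coordinates $I$, and let a close one have free coordinates $I'$. They intersect in dimension $|I\cap I'|$, so $j=|I\setminus I'|<t$. They also agree outside $I\cup I'$. The second subcube is therefore determined by the $2j$ coordinates in $I\triangle I'$ and by its values on $I\setminus I'$. The number of choices is at most

$$
\sum_{j<t}\binom n{2j}2^j\ \le\ 2^t\binom n{2t}\ \le\ 2^t\Big(\frac{en}{2t}\Big)^{2t}\ \le\ \Big(\frac{2n}t\Big)^{2t}. \qquad\square
$$

In the next two subsections we assume that $n$ is sufficiently large and that $\mu\le2^{n/600}$. Then $t\le n/500$.

### 4.2 Lower bound for the admissible and complete semantics

For $B\subseteq\{0,1\}^S$, define an ADF $D_B$ by

$$
F_{D_B}(Y)=\begin{cases}S\setminus Y&\text{if }Y\in B,\\ Y&\text{otherwise.}\end{cases}
$$

Let $v$ decide at least one statement. If $[v]_2$ avoids $B$, then $F_{D_B}$ is the identity on $[v]_2$, so $v$ is complete. Otherwise $F_{D_B}$ reverses every decided value on some completion, so $v$ is not even admissible.

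**Proposition 4.** *For large $n$ and $\mu\le2^{n/600}$, every randomized black-box algorithm that enumerates $adm$ or $com$ in space $\mu$ needs at least*

$$
\frac{4^n}{64\,(n+1)\,(2n/t)^{2t}}
$$

*queries. This is $4^{n-o(n)}$ if $\mu=2^{o(n)}$, and $4^n/n^{O(\log n)}$ if $\mu$ is polynomial.*

*Proof.* Let $d=\lfloor n/2\rfloor$, and let $\mathcal C$ be a maximal family of $d$-dimensional subcubes no two of which are close. By Lemma 4,

$$
|\mathcal C|\ \ge\ \binom nd2^{n-d}\,(2n/t)^{-2t}.
$$

This exceeds $16k$, since $(2n/t)^{2t}\le1000^{n/250}$ and $k\le 2^{n/500}$.

Run the algorithm on $D_B$, and keep only those outputs $v$ with $[v]_2\in\mathcal C$. Each query is answered by one query to $B$, and no further states are needed. By the observation above, the resulting algorithm satisfies the hypothesis of Lemma 3 with $L=2^d$. The bound follows from $\binom nd\ge2^n/(n+1)$.

Finally, $\mu=2^{o(n)}$ gives $t=o(n)$ and hence $(2n/t)^{2t}=2^{o(n)}$. Polynomial $\mu$ gives $t=O(\log n)$. □

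### 4.3 Lower bound for the stable semantics

Here we make the stability of a candidate depend on an interval $[X,M]=\{Y: X\subseteq Y\subseteq M\}$, which is a subcube of dimension $|M\setminus X|$. Choosing a separate lower end $X$ for each $M$ lets us keep the intervals almost disjoint, even when their upper ends are similar.

Write $S=S_0\cup\{z\}$ with $|S_0|=n_0=n-1$, and let $m=\lceil2n_0/3\rceil$. Consider all intervals $[X,M]$ with $M\subseteq S_0$, $|M|=m$ and $|X|=3t$. Let $\mathcal C$ be a maximal family of them in which no two are close and no two have the same upper end. We write its members as $[X_M,M]$, for $M$ in a family $\mathcal M$.

There are $\binom{n_0}m\binom m{3t}$ intervals in total. By Lemma 4, each chosen interval excludes at most $\binom m{3t}+(2n_0/t)^{2t}$ of them, itself included. Since $2n_0/t\ge729$, we have

$$
\binom m{3t}\ \ge\ \Big(\frac{2n_0}{9t}\Big)^{3t}\ \ge\ \Big(\frac{2n_0}{t}\Big)^{2t}.
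$$

Therefore

$$
|\mathcal C|\ \ge\ \frac12\binom{n_0}m. \tag{2}
$$

For a family $B$ of subsets of $S_0$, we define an ADF $D'_B$. The condition $\varphi_z$ is false at $Y$ exactly if $Y\setminus\{z\}\in B$. The other conditions do not depend on $B$ and are given by

$$
F_{D'_B}(Y)\cap S_0=\begin{cases}X_M&\text{if }Y=M\text{ for some }M\in\mathcal M,\\ M&\text{if }Y=M\cup\{z\}\text{ for some }M\in\mathcal M,\\ S_0&\text{otherwise.}\end{cases}
$$

**Lemma 5.** *For $M\in\mathcal M$, the set $M\cup\{z\}$ is a stable model of $D'_B$ if and only if $[X_M,M]\cap B=\emptyset$.*

*Proof.* If $M\in B$, then $M\cup\{z\}$ is not a model, and both sides are false. So let $M\notin B$. Then $M\cup\{z\}$ is a model, and we consider its reduct.

The only member of $\mathcal M$ contained in $M$ is $M$ itself. Hence, on subsets of $M\cup\{z\}$, the condition $\varphi_a$ is always true for $a\in X_M$. For $a\in M\setminus X_M$, it is false exactly at $M$.

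Suppose that $[X_M,M]$ avoids $B$, and let $g$ be the grounded interpretation of the reduct. As $g$ is complete, it makes $X_M$ true. Every completion $Y$ of $g$ then satisfies $Y\setminus\{z\}\in[X_M,M]$, so $g$ makes $z$ true. Consequently $M$ is not a completion of $g$, and $g$ makes $M\setminus X_M$ true as well. The model is stable.

Now suppose that some $Y\in[X_M,M]$ lies in $B$. Let $g$ make $X_M$ true and leave the other statements of the reduct undecided. Its completions include $Y$, $M$ and $M\cup\{z\}$. The condition $\varphi_z$ is false at $Y$ and true at $M$. For $a\in M\setminus X_M$, the condition $\varphi_a$ is false at $M$ and true at $M\cup\{z\}$. So $g$ is complete in the reduct. Since it leaves $z$ undecided, the model is not stable. □

**Proposition 5.** *For $\mu\le2^{n/600}$, every randomized black-box algorithm that enumerates $stb$ in space $\mu$ needs $\Omega\big(3^n/(n\mu^3)\big)$ queries.*

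*Proof.* Run the algorithm on $D'_B$. Replace each output $M\cup\{z\}$ with $M\in\mathcal M$ by $[X_M,M]$, and discard all other outputs. Again each query is answered by one query to $B$.

By (2) we have $|\mathcal C|\ge16k$ for large $n$. So by Lemma 5 we may apply Lemma 3 with $L=2^{m-3t}$, which gives

$$
q\ \ge\ \frac{\binom{n_0}m2^m}{128\cdot8^t}.
$$

The numerator is the largest of the $n$ terms of $\sum_j\binom{n_0}j2^j=3^{n-1}$. Since $8^t=O(\mu^3)$, the claim follows. □

In polynomial space, the direct algorithm of Proposition 1 for the stable semantics is thus optimal among black-box algorithms up to a polynomial factor.

### 4.4 Lower bound for the grounded and preferred semantics

**Proposition 6.** *Every randomized black-box algorithm that enumerates $grd$ or $prf$ needs at least $2^n/3$ queries, regardless of its space.*

*Proof.* For $grd$, let $F_D$ be constantly $S$. Changing its value to $\emptyset$ at any one point changes the grounded interpretation from all-true to all-$\mathbf u$. For $prf$, let $F_D$ be the identity. Changing its value at any one point removes that point from $prf(D)$.

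In either case, some point is queried on $D$ with probability at most $q/2^n$. Changing $F_D$ there alters the probability of any output by at most this amount. But the probability of the old correct output must drop from at least $2/3$ to at most $1/3$. □

Propositions 4, 5 and 6 complete the proof of Theorem 1. Proposition 2 shows that the space restriction is needed for the bases 3 and 4.

The bounds also have a reading without oracles. Give a random access machine the table of $F_D$, with $N=2^n$ rows, as read-only input. This is the functional graph representation of Moon et al. (2022), and reading a row is a query. The preferred interpretations can then be listed in time $N(\log N)^{O(1)}$ with polylogarithmic work space. With work space $N^{o(1)}$, listing the stable models requires time $N^{\log_23-o(1)}$, and listing the admissible or complete interpretations requires time $N^{2-o(1)}$.

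## 5 GRAPPA bounds

The algorithms of Section 3 use nothing but the map $F_D$, so they run unchanged on $F_G$. The hard instances carry over as well.

**Proposition 7.** *For $\sigma\in\{adm,com,prf\}$, Theorem 1 holds for GRAPPA instances.*

*Proof.* It remains to realize each $F_D$ as some $F_G$. Take all edges $(r,s)\in S\times S$, and label $(r,s)$ with $r$. Obtain the pattern of $s$ from $\varphi_s$ by replacing each variable $r$ with the constraint $\#(r)=1$. □

## 6 Reasoning below $2^n$

We now let algorithms inspect the acceptance formulas, and we treat large and small dimensions separately. For large dimensions we speed up the algorithm of Section 3.2. For small dimensions we expand the inner quantifiers and call a satisfiability algorithm. Case distinctions by the size of a quantifier block are familiar from quantified Boolean formulas; see, e.g., Calabro et al. (2013).

Two preparations are needed. First, the hitting sets must be built in less time than $2^n$. Split the coordinates into halves of sizes $n_1,n_2\le\lceil n/2\rceil$, and put

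$$
H'(n,d)=\bigcup_{d_1+d_2=d}H(n_1,d_1)\times H(n_2,d_2),
$$

where $0\le d_j\le n_j$. This list meets every $d$-dimensional subcube and has $O^*(2^{n-d})$ entries. Its matrices are computed in time $O^*(2^{n/2})$.

Second, let $D[v]$ be the ADF on $U(v)$ obtained by substituting the decided values of $v$ into the conditions. If $v$ is admissible, its decided values remain justified in every $v'\ge_i v$. Such a $v'$ is therefore admissible exactly if its restriction to $U(v)$ is admissible in $D[v]$. For admissible $v$ we obtain

$$
v\in prf(D)\iff\text{no admissible interpretation of }D[v]\text{ decides a statement.} \tag{3}
$$

**Proposition 8.** *Let $\mathcal K$ be a class of ADFs that is closed under forming $D[v]$, and let $\varepsilon,\delta\in(0,1/2]$. Suppose that the following holds on $\mathcal K$.*

- (A) *$\Gamma_D(v)$ can be computed in time $O^*(2^{(1-\varepsilon)\dim v})$.*
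- (B) *Given $s\in S$, $b\in\{1,0,\mathbf u\}$ and $\sigma\in\{adm,prf\}$, one can decide in time $O^*(2^{(1-\varepsilon)n})$ whether some $v\in\sigma(D)$ has $\dim v\le\delta n$ and $v(s)=b$.*

*Then credulous admissible and skeptical preferred acceptance on $\mathcal K$ can be decided in time $O^*(2^{(1-\varepsilon\delta^2)n})$.*

*Proof.* By (A), a call $\mathrm{Close}(w,d)$ can be carried out in time $O^*(2^{(1-\varepsilon)d})$.

We first decide whether some admissible $v$ has $v(s)=b$, for given $s$ and $b\in\{0,1\}$. Dimensions up to $\delta n$ are covered by (B). For each $d>\delta n$, we call $\mathrm{Close}(w,d)$ for all $w\in H'(n,d)$, and accept if a returned interpretation maps $s$ to $b$. This is sound, as returned interpretations are admissible. If a suitable $v$ has dimension $d$, then some $w$ in the list lies in $[v]_2$. We then have $v\le_i cl(w)$, so we accept. The time for each $d$ is $O^*(2^{n-d}2^{(1-\varepsilon)d})$, and the total is $O^*(2^{(1-\varepsilon\delta)n})$. This settles credulous acceptance.

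Applying this procedure to $D[v]$, for all $s$ and $b$, tests by (3) whether an admissible $v$ is preferred. The test takes time $O^*(2^{(1-\varepsilon\delta)\dim v})$.

Skeptical acceptance of $s$ fails exactly if some preferred $v$ has $v(s)\in\{0,\mathbf u\}$. Dimensions up to $\delta n$ are again covered by (B). For each $d>\delta n$, the calls $\mathrm{Close}(w,d)$ with $w\in H'(n,d)$ return every preferred interpretation of dimension $d$. We test each returned interpretation as just described. This takes time

$$
O^*\big(2^{n-d}\,2^{(1-\varepsilon\delta)d}\big)\ \le\ O^*\big(2^{(1-\varepsilon\delta^2)n}\big). \qquad\square
$$

Below, $h$ denotes the binary entropy function. For $\delta\le1/2$, at most $2^{h(\delta)n}$ sets $I\subseteq S$ have size at most $\delta n$.

*Proof of Theorem 2.* Given a formula $\psi$ over $x_1,\dots,x_n$, form the ADF with $\varphi_{x_j}=x_j$ and one more statement $s$ with $\varphi_s=\psi$. Its preferred interpretations are the assignments to the $x_j$, extended by the value of $\psi$. Its grounded interpretation leaves all $x_j$ undecided. So $s$ is credulously accepted under $adm$ exactly if $\psi$ is satisfiable. It is skeptically accepted under $prf$, and likewise accepted under $grd$, exactly if $\psi$ is valid. Hence satisfiability beats $2^n$ if any of the three acceptance problems does.

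Conversely, suppose that satisfiability can be decided in time $O(2^{(1-\gamma)n}|\psi|^c)$, where $0<\gamma\le1$. Put $\varepsilon=\gamma/2$, and choose $\delta\in(0,1/2]$ with $h(\delta)+2c\delta\le\gamma/2$. Computing $\Gamma_D(v)$ takes $2n$ satisfiability tests on $\dim v$ variables. This gives (A), and it shows that grounded acceptance beats $2^n$.

For (B), we run through all sets $I$ with $|I|\le\delta n$ as candidates for $U(v)$. Let variables $x=(x_r)_{r\notin I}$ hold the decided values. Admissibility and maximality are expressed by

$$
\mathit{adm}_I(x)=\bigwedge_{\alpha\in\{0,1\}^I}\ \bigwedge_{r\notin I}\big(\varphi_r(x,\alpha)\leftrightarrow x_r\big),
$$

$$
\mathit{prf}_I(x)=\mathit{adm}_I(x)\wedge\bigwedge_{J\subsetneq I}\ \bigwedge_{\beta\in\{0,1\}^{I\setminus J}}\neg\,\mathit{adm}_J(x,\beta).
$$

These formulas have size $O^*(4^{|I|})$. The requirement $v(s)=b$ means $s\in I$ if $b=\mathbf u$. Otherwise it means $s\notin I$ and adds one literal. All satisfiability tests together take time $O^*(2^{(h(\delta)+2c\delta+1-\gamma)n})$, which proves (B). Proposition 8 completes the proof. □

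*Proof of Theorem 3.* The class is closed under forming $D[v]$. It satisfies (A), because $\Gamma_D$ can be computed in polynomial time. Monien and Speckenmeyer (1985) showed that, for fixed $p$, satisfiability of $(p+1)$-CNF formulas can be decided deterministically in time $O^*(2^{(1-\gamma)n})$ for some $\gamma\in(0,1]$. Put $\varepsilon=\gamma/2$, and choose $\delta\in(0,1/2]$ with $h(\delta)+(p+2)\delta\le\gamma/2$.

For (B), fix $I$ with $|I|\le\delta n$. The part of $\mathit{adm}_I$ concerning a statement $r$ mentions only $r$ and its parents. So $\mathit{adm}_I$ is equivalent to a $(p+1)$-CNF formula that can be computed in polynomial time. The requirement $v(s)=b$ is added as before. This handles $\sigma=adm$.

For $\sigma=prf$, note that $D[v]$ depends only on $I=U(v)$ and on the values of the at most $p\delta n$ parents of $I$ that lie outside $I$. We run through all assignments to these parents. For each, we test the right-hand side of (3) by inspecting all $3^{|I|}\le2^{2\delta n}$ interpretations of $D[v]$. If it holds, we test the CNF formula under this assignment. Over all $I$, this takes time $O^*(2^{(h(\delta)+(p+2)\delta+1-\gamma)n})$. So (B) holds, and Proposition 8 applies. □

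## 7 Discussion

We have determined the optimal exponents of black-box enumeration in small space for the five semantics encoded by Brewka et al. (2020). The three nested searches in the definition of the preferred semantics can be reduced to about $2^{n-d}$, $2^{d-e}$ and $2^e$ steps, so together they cost only $O^*(2^n)$. No comparable saving is possible in this model for the admissible, complete and stable semantics. In particular, a small-space black-box method that finds preferred interpretations by listing and filtering all admissible ones is exponentially slower than necessary.

The lower bounds have two limits. They concern enumeration and do not extend to acceptance problems. Their hard instances also use acceptance conditions that need not have short formulas. It remains open whether credulous stable acceptance can be decided in polynomial space with a base below 3. The optimal base for enumerating stable models with unrestricted space is open as well; it lies between $2$ and $1+\sqrt2$.

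We have not implemented the algorithms. Since the starting points in Section 3.2 are described by parity constraints, it would be interesting to see whether adding such constraints helps solvers based on SAT or answer set programming. Another direction is to find the corresponding exponents for weighted ADFs and multi-valued GRAPPA.

## References

Abrahamson, K. 1990. A time-space tradeoff for Boolean matrix multiplication. In *Proc. FOCS*.

Borodin, A. and Cook, S. 1982. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing* 11, 2.

Brewka, G., Diller, M., Heissenberger, G., Linsbichler, T., and Woltran, S. 2020. Solving advanced argumentation problems with answer set programming. *Theory and Practice of Logic Programming* 20, 3.

Brewka, G., Strass, H., Ellmauthaler, S., Wallner, J. P., and Woltran, S. 2013. Abstract dialectical frameworks revisited. In *Proc. IJCAI*.

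Brewka, G. and Woltran, S. 2010. Abstract dialectical frameworks. In *Proc. KR*.

Brewka, G. and Woltran, S. 2014. GRAPPA: A semantical framework for graph-based argument processing. In *Proc. ECAI*.

Calabro, C., Impagliazzo, R., and Paturi, R. 2013. On the exact complexity of evaluating quantified $k$-CNF. *Algorithmica* 65, 4.

Caminada, M. and Pigozzi, G. 2011. On judgment aggregation in abstract argumentation. *Autonomous Agents and Multi-Agent Systems* 22, 1.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artificial Intelligence* 77, 2.

Dvořák, W., König, M., and Woltran, S. 2022. Deletion-backdoors for argumentation frameworks with collective attacks. In *Proc. SAFA*.

Gaspers, S. and Li, R. 2019. Enumeration of preferred extensions in almost oriented digraphs. arXiv:1907.01006.

Heyninck, J., Knorr, M., and Leite, J. 2024. Abstract dialectical frameworks are Boolean networks. arXiv:2407.02055.

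Klarner, H., Bockmayr, A., and Siebert, H. 2015. Computing maximal and minimal trap spaces of Boolean networks. *Natural Computing* 14, 4.

Klauck, H., Špalek, R., and de Wolf, R. 2007. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM Journal on Computing* 36, 5.

Lagerkvist, V., Maizia, M., and Schmidt, J. 2025. A fine-grained complexity view on propositional abduction: Algorithms and lower bounds. arXiv:2505.10201.

Lonc, Z. and Truszczyński, M. 2006. Computing minimal models, stable models and answer sets. *Theory and Practice of Logic Programming* 6, 4.

Monien, B. and Speckenmeyer, E. 1985. Solving satisfiability in less than $2^n$ steps. *Discrete Applied Mathematics* 10, 3.

Moon, K., Lee, K., and Paulevé, L. 2022. Computational complexity of minimal trap spaces in Boolean networks. arXiv:2212.12756.

Naor, M., Schulman, L. J., and Srinivasan, A. 1995. Splitters and near-optimal derandomization. In *Proc. FOCS*.

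Paulevé, L., Kolčák, J., Chatain, T., and Haar, S. 2020. Reconciling qualitative, abstract, and scalable modeling of biological networks. *Nature Communications* 11.

Strass, H. and Wallner, J. P. 2015. Analyzing the computational complexity of abstract dialectical frameworks via approximation fixpoint theory. *Artificial Intelligence* 226.

Valiant, L. G. and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.
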